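\documentclass{amsart}
\usepackage{amsmath,amssymb,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{prob}{Problem}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[The Price of Renormalization]{The Price of Renormalization in Bounded Mechanisms for Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The bounded Gaussian and bounded Laplace mechanisms keep a private answer valid by restricting a noise density to the set of valid answers and renormalizing it. The normalizing constant depends on the data, and the standard way to pay for this is to double the noise. We ask which noise is best to restrict. For $\epsilon$-differential privacy with $\ell_2$-sensitivity $\Delta$ on convex domains in $\R^m$, we show that the best worst-case error is $(3/2+o(1))\,m\Delta/\epsilon$ as $m\to\infty$. One explicit log-concave density achieves this on all convex domains. No density does better, even one designed for the domain, and a large $\ell_1$ ball is a worst case. On intervals we identify the optimal noise, a two-sided Gumbel law, for which the constant is $1.1787\ldots$ Since projecting additive noise gives error at most $m\Delta/\epsilon$, renormalization has a cost that no choice of noise removes.
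\end{abstract}

\maketitle

\section*{Introduction}

Many statistics released under differential privacy~\cite{DMNS} are known in advance to lie in a bounded convex set $D\subset\R^m$. Additive noise can push an answer out of $D$, and projecting it back puts positive probability on the boundary. A \emph{bounded mechanism} avoids both effects. It centers a noise density at the true answer, discards the part outside $D$, and renormalizes the rest.

This operation is not post-processing, because the normalizing constant depends on the true answer. The general analysis charges as much privacy for that constant as for the noise itself, as in the exponential mechanism~\cite{MT} and in conditioning on public constraints~\cite{GM}. For a query with $\ell_2$-sensitivity $\Delta$, the Euclidean $K$-norm mechanism~\cite{HT} has expected error $m\Delta/\epsilon$, and projection does not increase this error. The bounded version, run with half the budget, has the guarantee $2m\Delta/\epsilon$.

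In this paper we treat the shape of the noise as the design variable and ask how much of the factor $2$ is necessary. Errors in the following list are in units of $m\Delta/\epsilon$.
\begin{enumerate}
\item On intervals, a two-sided Gumbel noise has error at most $\kappa=1.1787\ldots$ On long intervals its tail probabilities at multiples of $\Delta$ are optimal for every $\epsilon$, and $\kappa$ is optimal as $\epsilon\to0$.
\item On convex domains, a noise with a flat top has error below $2$ in every dimension, and at most $3/2+O(m^{-1/2})$.
\item The constant $3/2$ is optimal. The lower bound assumes no symmetry or smoothness of the noise, and it lets the noise depend on the domain.
\item Giving the bounded Gaussian mechanism exponential tails makes its variance independent of the domain. On boxes its error is then at most $4/3+o(1)$. On large high-dimensional cubes every noise has error at least $1.01$. We do not determine the exact constant for boxes.
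\end{enumerate}

The closest earlier work calibrates a fixed family of densities. Holohan et al.~\cite{HABM} calibrate the bounded Laplace mechanism on an interval, where the scale doubles in the limit of long intervals and small $\epsilon$. Croft et al.~\cite{CSS} also use Laplace noise, and on a half-line they let its scale depend on the true answer, which is outside the class studied here. Liu~\cite{Liu} treats generalized Gaussian noise. Chen and Hale~\cite{CH}, whose paper prompted our question, calibrate the bounded Gaussian mechanism on a box $[a,b]$. Their variance exceeds $\|b-a\|\Delta/\epsilon$, so the error grows with the box. One of their motivations is that projection harms accuracy. Our lower bounds show that, in worst-case expected error on the large domains above, projection is more accurate than every bounded mechanism.

The best shape for scalar \emph{additive} noise is the staircase~\cite{GV}. Under Gaussian or R\'enyi differential privacy, restricting Gaussian noise to a convex set costs nothing~\cite{GLL,Hu}. We know of no earlier optimization over all noise densities for bounded mechanisms under $\epsilon$-differential privacy. Two of our shapes have precedents in other roles: a flattened score appears in the smoothed inverse sensitivity mechanism~\cite{AD}, which pays the factor $2$, and scalar Gaussian noise with exponential tails is the Huber mechanism~\cite{Huber}. Our lower bounds build on the volume comparison behind packing arguments~\cite{HT}.

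\textbf{Notation} We write $\|\cdot\|$ for the Euclidean norm and $B_r$ for the closed ball of radius $r$ about the origin. A \emph{domain} is a compact convex subset of $\R^m$ with nonempty interior, and a \emph{box} is a domain that is a product of intervals. For $x\in\R^m$ we put $x'=(x_2,\dots,x_m)$. The absolute Jacobian determinant of a map $S$ is $J_S$. The standard normal density and distribution function are $\phi$ and $\Phi$.

\section{Preliminaries and Problem Statement}

Here we define the class of mechanisms and state the two problems to be solved.

\subsection{Differential Privacy Background}

Fix a privacy parameter $\epsilon>0$ and a sensitivity $\Delta>0$, and put
\[
L=\epsilon/\Delta .
\]

\begin{defi}[Bounded Mechanism]
Let $D$ be a domain. A \emph{noise} for $D$ is a probability density $f$ on $\R^m$ such that $Z(s):=\int_Df(x-s)\,dx>0$ for all $s\in D$. On the true answer $s\in D$, the bounded mechanism outputs a random point $X_s$ with density
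\[
p_s(x)=\begin{cases} f(x-s)/Z(s) & \text{if } x\in D,\\ 0&\text{otherwise.}\end{cases}
\]
\end{defi}

\begin{defi}[Privacy]
The noise $f$ is \emph{$\epsilon$-private on $D$} if $\PP[X_s\in A]\le e^{\epsilon}\,\PP[X_{\tilde s}\in A]$ for all measurable $A$ and all $s,\tilde s\in D$ with $\|s-\tilde s\|\le\Delta$.
\end{defi}

Equivalently, the mechanism is $\epsilon$-differentially private for every query with values in $D$ and $\ell_2$-sensitivity at most $\Delta$. This is the guarantee proved in~\cite{HABM,CH}.

\begin{defi}[Error]
We put $\err(f,D)=\sup_{s\in D}\E\|X_s-s\|$. We let $\opt(D)$ be the infimum of $\err(f,D)$ over all noises that are $\epsilon$-private on $D$.
\end{defi}

Throughout, $N$ is a random vector with density $f$. For a domain $K\ni0$, we let $Y_K$ be $N$ conditioned on $N\in K$. Thus $X_s-s$ has the law of $Y_{D-s}$.

\subsection{Problem Statement}

Projecting the $K$-norm mechanism onto $D$ gives error at most $m/L$. We measure bounded mechanisms against this value.

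\begin{prob}[Best univariate noise]\label{prob:uni}
Find a noise that is $\epsilon$-private on every interval and has the least possible error on long intervals.
\end{prob}

\begin{prob}[Best multivariate noise]\label{prob:multi}
Determine $\sup_D\opt(D)$ over domains $D\subset\R^m$ for large $m$, and find a noise that achieves it.
\end{prob}

Section~\ref{sec:uni} treats Problem~\ref{prob:uni}, and Section~\ref{sec:multi} treats Problem~\ref{prob:multi}.

\section{Univariate Bounded Gumbel Mechanism}\label{sec:uni}

The univariate noise is the part of a Gumbel law above its median, together with its mirror image.

\begin{defi}[Bounded Gumbel Mechanism]
The bounded Gumbel mechanism is the bounded mechanism with noise
\[
f_G(x)=L\ln 2\cdot e^{-L|x|}\,2^{-e^{-L|x|}},\qquad x\in\R .
\]
\end{defi}

This noise satisfies $\PP[|N|>t]=T(Lt)$ and $\E|N|=\kappa/L$, where
\[
T(t)=2\bigl(1-2^{-e^{-t}}\bigr),\qquad
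\kappa=\int_0^\infty T(t)\,dt=2\sum_{k\ge1}\frac{(-1)^{k-1}(\ln2)^k}{k\cdot k!}=1.1787\ldots
\]

\subsection{Preliminary Results}

Both lemmas hold in every dimension. The first gives our upper bounds.

\begin{lem}\label{lem:suff}
Let $f\propto e^{-V}$, where $V(x)$ is finite and depends only on $\|x\|$.
\begin{enumerate}
\item[(i)] For every domain $K\ni0$ and $t\ge0$, we have $\PP[\|Y_K\|>t]\le\PP[\|N\|>t]$. In particular $\err(f,D)\le\E\|N\|$ for every domain $D$.
\item[(ii)] Let $V$ be Lipschitz, and $C^1$ outside a sphere $\Sigma$, possibly of radius zero. Suppose that
\begin{equation}\label{eq:crit}
\|\nabla V(z)-\E\nabla V(Y_K)\|\le L
\end{equation}
whenever $K=D-s$ with $s\in D$, and $z\in K\setminus\Sigma$. Then $s\mapsto\ln p_s(x)$ is $L$-Lipschitz on $D$ for each $x\in D$, and $f$ is $\epsilon$-private on $D$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:prelim}.
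\end{proof}

The second lets us use privacy at a boundary point without assuming that $f$ is continuous.

\begin{lem}\label{lem:point}
Let $f$ be $\epsilon$-private on $D$ and let $x,s,\tilde s\in D$. If $x-s$ and $x-\tilde s$ are Lebesgue points of $f$, then
\[
\frac{f(x-s)}{Z(s)}\le e^{\epsilon\lceil\|s-\tilde s\|/\Delta\rceil}\,\frac{f(x-\tilde s)}{Z(\tilde s)}
\le e^{\epsilon+L\|s-\tilde s\|}\,\frac{f(x-\tilde s)}{Z(\tilde s)} .
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:prelim}.
\end{proof}

\subsection{Main Results on the Bounded Gumbel Mechanism}

\begin{thm}\label{thm:gumbel}
The noise $f_G$ is $\epsilon$-private on every interval $D$. For all $s\in D$ and $t\ge0$ it satisfies $\PP[|X_s-s|>t]\le T(Lt)$, and hence $\err(f_G,D)\le\kappa/L$.
\end{thm}
\begin{proof}
Here $V'(x)=L\sgn(x)(1-\ln2\cdot e^{-L|x|})$, which is increasing. Let $K=[-u,v]$ with $u,v\ge0$, and let $z\in K\setminus\{0\}$. By monotonicity,
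\[
\E V'(Y_K)\le\E[V'(N)\mid N\ge-u]=\frac{f_G(-u)}{\PP[N\ge-u]}=L\ln2\cdot e^{-Lu},
\]
and also $-V'(z)\le L(1-\ln2\cdot e^{-Lu})$. Adding gives $\E V'(Y_K)-V'(z)\le L$. Reflection gives the bound with the opposite sign, so Lemma~\ref{lem:suff} applies.
\end{proof}

The next theorem shows that these tail bounds cannot be improved at any multiple of $\Delta$, even by a noise chosen for the interval.

\begin{thm}\label{thm:unilower}
For each $\ell$, let $f_\ell$ be $\epsilon$-private on $[0,\ell]$, with $\err(f_\ell,[0,\ell])=o(\ell)$ as $\ell\to\infty$. Then there are endpoints $s_\ell\in\{0,\ell\}$ such that
\[
\liminf_{\ell\to\infty}\PP\bigl[|X_{s_\ell}-s_\ell|>k\Delta\bigr]\ge T(k\epsilon)\qquad\text{for every integer }k\ge1 .
\]
Consequently $\liminf_{\ell\to\infty}\opt([0,\ell])\ge(\kappa-\epsilon)/L$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:unilower}.
\end{proof}

\section{Multivariate Bounded Plateau Mechanism}\label{sec:multi}

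The multivariate noise is constant on a ball and decays exponentially outside it. It does not depend on the domain and needs no numerical calibration.

\begin{defi}[Bounded Plateau Mechanism]
The bounded plateau mechanism is the bounded mechanism with noise
\[
f_P(x)\propto\exp\Bigl(-\max\Bigl\{m,\ \tfrac23L\|x\|\Bigr\}\Bigr),\qquad x\in\R^m .
\]
\end{defi}

\subsection{Preliminary Results}

Convexity enters the privacy proof through a standard inequality. For linear $V$ it appears in~\cite{KV}.

\begin{lem}\label{lem:contract}
Let $f\propto e^{-V}$ with $V$ Lipschitz. For every domain $K\ni 0$ and every $z\in K$,
\[
\E\langle\nabla V(Y_K),Y_K-z\rangle\le m .
\]
\end{lem}
\begin{proof}
For $0\le t<1$ the map $y\mapsto y-t(y-z)$ sends $K$ into $K$. Hence
\[
(1-t)^m\int_Ke^{-V(y-t(y-z))}\,dy\le\int_Ke^{-V(y)}\,dy ,
\]
with equality at $t=0$. Take the right derivative at $t=0$, using dominated convergence.
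\end{proof}

The idea of the lower bound is as follows. Suppose that the error is $\rho$ and the true answer lies at distance $\rho$ from the tip of a narrow cone. To overcome the growth of volume, $\ln f$ must fall at rate about $m/\rho$ at radius $\rho$. Most outputs lie within $2\rho$ of the tip, where the logarithm of the cross-sectional volume grows at rate at least about $m/(2\rho)$. Moving the true answer away from the tip therefore raises $\ln Z$ at this second rate. Both effects make the tip a less likely output, which suggests $m/\rho+m/(2\rho)\le L$.

The next lemma makes this precise, with one map for each effect. We call a map \emph{regular} on a domain if it is injective and locally bi-Lipschitz on the interior.

\begin{lem}\label{lem:two}
Let $D=-D$ be a domain, let $v\in D$, and put $C=D-v$. Let $f$ be $\epsilon$-private on $D$ with $\rho=\err(f,D)$. Let $0<\alpha<1$ and $r=\rho/(1-\alpha)$, and assume $B_{2r}\subset D$. Let $S$ and $U_y$, for $y\in C\cap B_r$, be regular maps on $C$, and write
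\[
d=d(y,u)=(U_y(u)-u)-(S(y)-y).
\]
Suppose that for almost every $y\in C\cap B_r$ and almost every $u\in C\cap(y+B_r)$ we have $S(y)\in C$, $U_y(u)\in C$, $\|d\|\le r$, and
\begin{equation}\label{eq:gain}
\ln J_S(y)+\ln J_{U_y}(u)-L\|S(y)-y\|-L\|d\|\ge\Gamma(\|y\|,\|u-y\|),
\end{equation}
where $\Gamma:(0,\infty)^2\to\R$ is convex and nonincreasing in each argument. Then
\[
\Gamma(\rho,\rho)\le2\epsilon+3\ln(1/\alpha).
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

\subsection{Main Results}

\begin{thm}\label{thm:plateau}
The noise $f_P$ is $\epsilon$-private on every domain $D\subset\R^m$, and $\err(f_P,D)\le c_m\,m/L$, where
\[
c_m=\frac32\Bigl(1+\frac{m}{m+1}\beta_m\Bigr),\qquad
\beta_m=\Bigl(\int_0^\infty\Bigl(1+\frac um\Bigr)^me^{-u}\,du\Bigr)^{-1}\le\sqrt{\frac2{\pi m}} .
\]
Moreover $c_m<2$ for every $m\ge1$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:plateau}.
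\end{proof}

\begin{thm}\label{thm:lower}
Let $m\ge2$.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$, we have $\sup_D\opt(D)\ge\bigl(\tfrac32(m-1)-\sqrt{5m\epsilon}\bigr)/L$.
\item[(b)] If $\epsilon\le m^{1/3}$ and $D=\{x:\|x\|_1\le M\}$ with $M\ge4m^{3/2}/L$, then
\[
\opt(D)\ge\bigl(\tfrac32-13m^{-1/3}\bigr)\,m/L .
\]
\item[(c)] There is an absolute constant $m_0$ such that, if $m\ge m_0$, $\epsilon\le m^{1/3}$ and $M\ge6m/L$, then $\opt([-M,M]^m)\ge1.01\,m/L$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Theorem~\ref{thm:plateau} and part (a) together solve Problem~\ref{prob:multi}.

\begin{cor}
For all $m\ge2$ and $\epsilon>0$,
\[
\frac32-\frac3{2m}-\sqrt{\frac{5\epsilon}m}\ \le\ \frac{\sup_D\opt(D)}{m\Delta/\epsilon}\ \le\ \frac{\sup_D\err(f_P,D)}{m\Delta/\epsilon}\ \le\ \frac32+\frac{3}{\sqrt{2\pi m}} .
\]
Both ratios tend to $3/2$ when $m\to\infty$ and $\epsilon=o(m)$.
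\end{cor}

\subsection{Calculating \texorpdfstring{$\sigma$}{sigma} for Nearly Gaussian Noise}

The same tools apply when approximately Gaussian outputs are wanted. Put $R=\sqrt m+m^{1/4}$. For $\sigma>0$ let $f_\sigma\propto e^{-V}$, where
\[
V(x)=\begin{cases}\|x\|^2/(2\sigma^2)&\text{if }\|x\|\le\sigma R,\\ R\|x\|/\sigma-R^2/2&\text{otherwise.}\end{cases}
\]

\begin{thm}\label{thm:huber}
On every domain $D$ we have $\err(f_\sigma,D)\le\sigma(R+1)$. For each $s\in D$, the output is within total variation distance $m^{-1/2}$ of that of the bounded mechanism with noise $\mathcal N(0,\sigma^2I)$. The noise $f_\sigma$ is $\epsilon$-private
\begin{enumerate}
\item[(i)] on every domain, if $\sigma\ge\frac{1+\sqrt5}{2}\,R/L$;
\item[(ii)] on every box, if $\sigma\ge(\frac43R+5)/L$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:huber}.
\end{proof}

Thus the dependence of the variance in~\cite{CH} on the size of the box is caused by a part of the distribution whose mass vanishes as $m\to\infty$. Part (ii) also gives $\opt(D)\le(\frac43+O(m^{-1/4}))\,m/L$ for every box.

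\begin{rem}
On a box of small dimension one can use the bounded Gumbel mechanism in each coordinate, with $L/\sqrt m$ in place of $L$. By Lemma~\ref{lem:suff}(ii) the privacy loss is at most $L\|s-\tilde s\|_1/\sqrt m\le L\|s-\tilde s\|$. Since $\int_0^\infty2t\,T(t)\,dt=2.554\ldots$, the error is at most $1.6\,m/L$ for every $m$.
\end{rem}

\section{Numerical Results}

All values in this section are evaluations of closed-form expressions.

Table~\ref{tab:uni} takes $D=[0,1000]$ and $\Delta=1$. The bounded Gaussian mechanism of~\cite{CH} has $\sigma^2\ge1000/\epsilon$, and we list the resulting lower bound on its error at an endpoint. To the precision shown, the bounded Laplace mechanism of~\cite{HABM} has scale and error $1/\ln\frac{1+e^\epsilon}2$. The Gumbel noise reduces this error by a fraction that tends to $1-\kappa/2\approx41\%$ for long intervals and small $\epsilon$. In the last row the Laplace noise is slightly better. This is consistent with Theorem~\ref{thm:unilower}, because most errors are then smaller than $\Delta$.

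\begin{table}[h]
\begin{tabular}{|c|c|c|c|c|}
\hline
$\epsilon$ & Gaussian & Laplace & Gumbel & Reduction from Laplace\\
\hline\hline
0.1 & $\ge79.7$ & 19.51 & 11.79 & 39.6\%\\
0.5 & $\ge35.6$ & 3.560 & 2.357 & 33.8\%\\
1 & $\ge25.2$ & 1.613 & 1.179 & 26.9\%\\
2 & $\ge17.8$ & 0.697 & 0.589 & 15.5\%\\
3 & $\ge14.5$ & 0.425 & 0.393 & 7.4\%\\
5 & $\ge11.2$ & 0.232 & 0.236 & $-1.7$\%\\
\hline
\end{tabular}
\caption{Worst-case expected error of three bounded mechanisms on $[0,1000]$.}\label{tab:uni}
\end{table}

Table~\ref{tab:multi} compares the guarantee $c_m$ of the plateau mechanism with the guarantee $2$ obtained by halving the budget, and with Theorem~\ref{thm:lower}(a).

\begin{table}[h]
\begin{tabular}{|c|c|c|c|}
\hline
$m$ & Plateau $c_m$ & Reduction from $2$ & Lower bound at $\epsilon=0.1$\\
\hline\hline
10 & 1.793 & 10.4\% & 1.126\\
100 & 1.612 & 19.4\% & 1.414\\
1000 & 1.537 & 23.1\% & 1.476\\
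10000 & 1.512 & 24.4\% & 1.492\\
\hline
\end{tabular}
\caption{Worst-case error over convex domains, in units of $m\Delta/\epsilon$.}\label{tab:multi}
\end{table}

These comparisons concern large domains. If the diameter of $D$ is at most $3m/(2L)$, then the plateau mechanism outputs a uniform point of $D$, and a noise calibrated to $D$ can be more accurate.

\section{Conclusion}

Under $\epsilon$-differential privacy, renormalizing on a convex domain costs a factor $3/2$ in high dimension. In one dimension it costs a factor $1.1787\ldots$ at high privacy. Both constants are achieved by explicit noises that do not depend on the domain. Two questions remain open. The first is the exact constant for large high-dimensional cubes, which lies between $1.01$ and $4/3$. The second is the best noise in each fixed dimension $m\ge2$.

\appendix

\section{Proofs of Lemmas~\ref{lem:suff} and~\ref{lem:point}}\label{app:prelim}

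\emph{Lemma~\ref{lem:suff}(i).} The length and direction of $N$ are independent, and $K$ meets each ray from the origin in an initial segment. Given the direction of $Y_K$, its length therefore has the law of $\|N\|$ conditioned to lie below a threshold. Such conditioning can only lower tail probabilities.

\emph{Lemma~\ref{lem:suff}(ii).} By dominated convergence, $Z$ is $C^1$ and $\nabla\ln Z(s)=\E\nabla V(Y_{D-s})$. Hence
\[
\nabla_s\ln p_s(x)=\nabla V(x-s)-\E\nabla V(Y_{D-s})\qquad\text{if }x-s\notin\Sigma .
\]
As $s$ runs along a segment in $D$, the point $x-s$ meets $\Sigma$ at most twice. Integrating~\eqref{eq:crit} along the segment gives $|\ln p_s(x)-\ln p_{\tilde s}(x)|\le L\|s-\tilde s\|$.

\emph{Lemma~\ref{lem:point}.} Divide the segment from $s$ to $\tilde s$ into $k=\lceil\|s-\tilde s\|/\Delta\rceil$ equal steps. This gives $\PP[X_s\in A]\le e^{k\epsilon}\PP[X_{\tilde s}\in A]$ for all $A$. Take $A=x+t(D-x)$, which lies in $D$ for $0<t\le1$. This set fills a fixed fraction of the ball of radius $t\operatorname{diam}D$ about $x$. Dividing by its volume and letting $t\to0$ proves the claim. \qed

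\section{Proof of Theorem~\ref{thm:unilower}}\label{app:unilower}

Choose units so that $\Delta=1$, and write $f=f_\ell$ and $\rho=\err(f,[0,\ell])$. Multiplying $f$ by a constant does not change the mechanism, so we may assume $Z(\ell/2)=1$. Define
\[
G(s)=\int_{-s}^{\ell/2}f(x)\,dx\quad(0\le s\le\ell/2),\qquad q=G(0).
\]
Then $G(\ell/2)=1$. After reflecting the interval if necessary, $q\le1/2$. We show that the endpoint $\ell$ then works.

Fix $k$ and put $\delta=\rho/(\ell/2-k)$, which tends to $0$. Markov's inequality, at the true answers $s$ and $\ell/2$, gives
\[
(1-\delta)Z(s)\le G(s)\le Z(s),\qquad G(\ell/2-k)\ge1-\delta .
\]
In particular $G>0$ for large $\ell$. So $\ln G$ is absolutely continuous, with derivative $h(s)=f(-s)/G(s)$. Lemma~\ref{lem:point} with $x=0$ and $\tilde s=s+k$ gives
\[
h(s+k)\ge\theta\,h(s)\quad\text{for almost every }s\in[0,\ell/2-k],\qquad\theta=(1-\delta)e^{-k\epsilon}.
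\]
Integrating, we get $-\ln G(k)\ge\theta\ln\frac{1-\delta}q$. Thus $(1-\delta)G(k)\le q^\theta$, and so $G(k)\le q^\theta+\delta$.

Since $Z(\ell)\ge1-q$, we obtain
\[
\PP[|X_\ell-\ell|>k]=1-\frac{G(k)-q}{Z(\ell)}\ge\frac{1-G(k)}{1-q}\ge\frac{1-q^\theta}{1-q}-2\delta .
\]
The last fraction is the slope of a chord of the concave function $q\mapsto q^\theta$, so it is nonincreasing in $q$. It is therefore at least $2(1-2^{-\theta})$, which tends to $T(k\epsilon)$.

By Fatou's lemma, the lower limit of the errors is at least $\sum_{k\ge1}T(k\epsilon)\ge\kappa/\epsilon-1$. Nearly optimal noises have bounded error by Theorem~\ref{thm:gumbel}, so the bound applies to $\opt([0,\ell])$. \qed

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}

For each $s\in D$, Markov's inequality gives $\PP[\|X_s-s\|\le r]\ge\alpha$. Conditioned on this event, $\|X_s-s\|$ has mean at most $\rho$. By Jensen's inequality, every convex nonincreasing $g$ satisfies
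\begin{equation}\label{eq:jensen}
\int_{(D-s)\cap B_r}e^{g(\|x\|)}f(x)\,dx\ge\alpha\,e^{g(\rho)}Z(s).
\end{equation}
The preimage of a null set under a regular map is null. We may therefore assume below that $f$ is evaluated only at Lebesgue points.

\emph{Step 1: $f$ varies slowly near the origin.} Let $x,d\in B_r$. Since $B_{2r}\subset D$, we have $B_r\subset D+d$. So $Z(-d)\ge\int_{B_r}f\ge\alpha Z(0)$ by~\eqref{eq:jensen}. Lemma~\ref{lem:point} with $s=0$ and $\tilde s=-d$ now gives
\begin{equation}\label{eq:slow}
f(x+d)\ge\alpha\,e^{-\epsilon-L\|d\|}f(x).
\end{equation}

\emph{Step 2: the normalizing constant grows.} For $y\in C$ put $W(y)=Z(v+y)=\int_Cf(u-y)\,du$. Fix $y\in C\cap B_r$ for which the hypotheses hold, and let $A=C\cap(y+B_r)$. Note that $U_y(u)-S(y)=(u-y)+d$. We change variables and then use \eqref{eq:slow}, \eqref{eq:gain} and~\eqref{eq:jensen}:
\begin{align*}
W(S(y))&\ge\int_Af\bigl(U_y(u)-S(y)\bigr)J_{U_y}(u)\,du\\
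&\ge\alpha e^{-\epsilon}\int_Ae^{-L\|d\|}J_{U_y}(u)f(u-y)\,du\\
&\ge\alpha e^{-\epsilon}\,\frac{e^{L\|S(y)-y\|}}{J_S(y)}\int_Ae^{\Gamma(\|y\|,\|u-y\|)}f(u-y)\,du\\
&\ge\alpha^2e^{-\epsilon}\,\frac{e^{L\|S(y)-y\|}}{J_S(y)}\,e^{\Gamma(\|y\|,\rho)}\,W(y).
\end{align*}

\emph{Step 3: privacy at the output $v$.} Lemma~\ref{lem:point} with $x=v$, $s=v+y$ and $\tilde s=v+S(y)$ gives
\[
f(-S(y))\ge e^{-\epsilon-L\|S(y)-y\|}\,\frac{W(S(y))}{W(y)}\,f(-y).
\]
Combined with Step 2, this yields
\begin{equation}\label{eq:step3}
f(-S(y))\,J_S(y)\ge\alpha^2e^{-2\epsilon}e^{\Gamma(\|y\|,\rho)}f(-y).
\end{equation}

\emph{Step 4: accuracy at the true answer $-v$.} Since $D=-D$, we have $-C=D+v$, and so $\int_Cf(-y)\,dy=Z(-v)$. Integrate~\eqref{eq:step3} over $C\cap B_r$. The left side is at most $Z(-v)$, because $S$ is injective with values in $C$. By~\eqref{eq:jensen} with $s=-v$, the right side is at least $\alpha^3e^{-2\epsilon}e^{\Gamma(\rho,\rho)}Z(-v)$. Dividing by $Z(-v)$ completes the proof. \qed

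\section{Proof of Theorem~\ref{thm:plateau}}\label{app:plateau}

\emph{Privacy.} Put $\lambda=2L/3$ and $r=m/\lambda$. Then $\nabla V(x)=0$ for $\|x\|<r$, and $\nabla V(x)=\lambda x/\|x\|$ for $\|x\|>r$. Let $K\ni0$ be a domain, let $Y=Y_K$, and put
\[
w=\E\Bigl[\frac{Y}{\|Y\|}\mathbf 1_{\|Y\|>r}\Bigr],\qquad\text{so that}\qquad\|w\|\le\PP[\|Y\|>r]\le1 .
\]
Let $z\in K$. If $\|z\|<r$, the left side of~\eqref{eq:crit} is $\lambda\|w\|\le L$. If $\|z\|>r$, it is $\lambda\|e-w\|$ with $e=z/\|z\|$, and we must show $\|e-w\|\le3/2$.

Put $c=-\langle e,w\rangle$, so that $\|e-w\|^2=1+2c+\|w\|^2$. If $c\le0$, this is at most $2$. If $c>0$, Lemma~\ref{lem:contract} gives
\[
m\ge\lambda\,\E\bigl[\|Y\|\mathbf 1_{\|Y\|>r}\bigr]+\lambda c\|z\|\ge\lambda r(\|w\|+c)=m(\|w\|+c).
\]
Hence $c\le\|w\|\le1-c$. It follows that $c\le1/2$ and
\[
\|e-w\|^2\le1+2c+(1-c)^2=2+c^2\le\tfrac94 .
\]
Lemma~\ref{lem:suff}(ii) now gives privacy.

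\emph{Error.} The variable $\lambda\|N\|$ has density proportional to $t^{m-1}e^{-(t-m)_+}$. Let $I_j=\int_0^\infty(m+u)^je^{-u}\,du$. Then $\beta_m=m^m/I_m$, and integration by parts gives $I_m=m^m+mI_{m-1}$. Therefore
\[
\lambda\,\E\|N\|=\frac{m^{m+1}/(m+1)+I_m}{m^{m-1}+I_{m-1}}=m\Bigl(1+\frac m{m+1}\beta_m\Bigr),
\]
and Lemma~\ref{lem:suff}(i) gives the error bound.

The inequality $m\ln(1+u/m)-u\ge-u^2/(2m)$ gives $1/\beta_m\ge\sqrt{\pi m/2}$. For $m\ge4$ this yields $\frac m{m+1}\beta_m\le\frac25\sqrt{2/\pi}<\frac13$, so $c_m<2$. The remaining values are $c_1=\frac{15}8$, $c_2=\frac{19}{10}$ and $c_3=\frac{393}{208}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In each part, $f$ is any noise that is $\epsilon$-private on $D$, and $\rho=\err(f,D)$. We may assume $\rho\le3m/(2L)$, since otherwise there is nothing to prove. We apply Lemma~\ref{lem:two}, and in the first two parts we use
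\begin{equation}\label{eq:log}
\ln(1+\eta)+\ln(1+\eta/2)\ge\tfrac32\eta-\tfrac58\eta^2\qquad(\eta\ge0).
\end{equation}

\emph{Part (a).} Put $\eta=4\sqrt{\epsilon/(5m)}$. For an integer $n\ge\max\{2,\eta\}$, let
\[
D=\{x:|x_1|+n\|x'\|_1\le M\},\qquad M=4n^2m^{3/2}/L,\qquad v=(-M,0,\dots,0).
\]
Take $\alpha=1-1/n$, so that $r=n\rho$. Then $M\ge2n\sqrt m\,r$, which gives $B_{2r}\subset D$ and $M\ge3r$. The set $C=D-v$ lies in the cone $\{n\|u'\|_1\le u_1\}$, and it contains every point of this cone with $u_1\le M$.

Put $t=\eta\rho\le r$ and
\[
S(u)=U_y(u)=(1+t/u_1)\,u .
\]
This map is regular, preserves the cone, and has Jacobian $(1+t/u_1)^{m-1}$. It increases the first coordinate by $t$, and it moves the other coordinates by a vector of length at most $t/n$. So it maps interior points of $C$ that lie in $B_{2r}$ into $C$, and
\[
\|S(y)-y\|\le t(1+1/n),\qquad\|d\|\le2t/n\le r .
\]
Since $y_1\le\|y\|$ and $u_1\le\|y\|+\|u-y\|$, condition~\eqref{eq:gain} holds with
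\[
\Gamma(a,b)=(m-1)\Bigl[\ln\Bigl(1+\frac ta\Bigr)+\ln\Bigl(1+\frac t{a+b}\Bigr)\Bigr]-Lt\Bigl(1+\frac3n\Bigr),
\]
which is convex and nonincreasing in each argument. Lemma~\ref{lem:two} and~\eqref{eq:log} give
\[
L\rho\Bigl(1+\frac3n\Bigr)\ge\frac32(m-1)-\frac58m\eta-\frac{2\epsilon}\eta+\frac3\eta\ln\Bigl(1-\frac1n\Bigr).
\]
Our choice of $\eta$ makes $\frac58m\eta+2\epsilon/\eta=\sqrt{5m\epsilon}$. The domain does not depend on $f$, so this bounds $\opt(D)$ from below. Let $n\to\infty$.

\medskip
\emph{Part (b).} Put $\eta=\alpha=m^{-1/3}$. We may assume $\eta<3/26$, since otherwise the claim is trivial. Then $r\le2m/L$, so $B_{2r}\subset D$ and $M\ge3r$. With $v=(-M,0,\dots,0)$, the set $C$ lies in the cone $\{\|u'\|_1\le u_1\}$ and contains its points with $u_1\le M$.

Put $t=\eta r$. For $h\in\{r,2r\}$ define a regular map $F_h$ by
\[
F_h(u)_1=u_1+t,\qquad F_h(u)_i=u_i+\frac th\sgn(u_i)\min\{|u_i|,\eta^2h\}\quad(i\ge2).
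\]
Let $u\in C$ with $u_1\le h$, so that $\|u'\|_1\le h$. The displacement of $u'$ has $\ell_1$ norm at most $t$, and hence $F_h(u)\in C$. It has $\ell_\infty$ norm at most $\eta^2t$, and hence Euclidean norm at most $\eta t$. At most $\eta^{-2}=\eta m$ indices $i\ge2$ have $|u_i|\ge\eta^2h$, so
\[
J_{F_h}(u)\ge(1+t/h)^{m-1-\eta m}\ge(1+t/h)^{(1-2\eta)m}.
\]

Take $S=F_r$ and $U_y=F_{2r}$. Then $\|S(y)-y\|\le t(1+\eta)$ and $\|d\|\le2\eta t\le r$. By~\eqref{eq:log}, condition~\eqref{eq:gain} holds with the constant
\[
\Gamma=(1-2\eta)m\bigl(\tfrac32\eta-\tfrac58\eta^2\bigr)-L\eta r(1+3\eta).
\]
Since $\epsilon\le1/\eta=\eta^2m$, we have
\begin{equation}\label{eq:rhs}
2\epsilon+3\ln(1/\eta)\le(2+3/e)\,\eta^2m .
\end{equation}
Lemma~\ref{lem:two} therefore gives $Lr(1+3\eta)\ge(\frac32-7\eta)m$. Finally, $\rho=(1-\eta)r$ and $\frac{1-\eta}{1+3\eta}\ge1-4\eta$, so $L\rho\ge(\frac32-13\eta)m$.

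\medskip
\emph{Part (c).} We first construct two functions of one variable. For $y\ge0$ let
\[
\zeta(y)=\begin{cases}y&\text{if }y\le\frac15,\\ \frac12-\frac32y&\text{if }\frac15\le y\le1,\\ -1&\text{if }y\ge1,\end{cases}
\qquad\qquad\psi(y)=y+\frac{\zeta(y)}{50},
\]
and for $x\ge-y$ let
\[
\xi_y(x)=\begin{cases}x-\dfrac1{5(x+5/4)}&\text{if }\frac15\le y\le1,\\[6pt] x&\text{otherwise.}\end{cases}
\]
Both $\psi$ and $\xi_y$ have derivatives in $[0,5]$ and differ from the identity by at most $1$, and $\psi(0)=0$. We claim that
\begin{gather}
2\psi(y)+\xi_y(-y)\ge0,\label{eq:c1}\\
\bigl(2\psi'(y)-\psi(y)^2+y^2\bigr)+\tfrac12\bigl(2\xi_y'(x)-\xi_y(x)^2+x^2\bigr)\ge3.038\qquad(y\ne\tfrac15,1).\label{eq:c2}
\end{gather}

Outside $[\frac15,1]$, the left side of~\eqref{eq:c1} is $y+\zeta(y)/25\ge0$. On $[\frac15,1]$ it is concave, with endpoint values $0.208-\frac4{21}>0$ and $0.16$. This proves~\eqref{eq:c1}.

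The first bracket in~\eqref{eq:c2} equals $2+(\zeta'-y\zeta)/25-\zeta^2/2500$. Outside $[\frac15,1]$ we have $\zeta'-y\zeta\ge0.96$, so the first bracket is at least $2.038$, and the second equals $2$. Inside we have $\zeta'-y\zeta\ge-1.7$, so the first bracket is at least $1.9316$. With $q=1/(x+5/4)$, the second is then
\[
\tfrac{12}5-\tfrac12q+\tfrac9{25}q^2\ge\tfrac{12}5-\tfrac{25}{144}>2.226 .
\]
This proves~\eqref{eq:c2}.

Now put $\eta=\alpha=m^{-1/3}$, with $m\ge64$. Then $r\le2m/L\le M/3$, so $B_{2r}\subset D$. Take $v=(-M,\dots,-M)$, so that $C=[0,2M]^m$. Choose units of length so that $r=\sqrt m$, and put $\omega=Lr/m$, so that $L=\omega\sqrt m$. Define regular maps by
\[
S(y)_i=y_i+\eta\psi(y_i),\qquad U_y(u)_i=u_i+\eta\psi(y_i)+\tfrac\eta2\,\xi_{y_i}(u_i-y_i).
\]
Let $x=u-y$, and write $\psi$ and $\xi$ for the vectors with entries $\psi(y_i)$ and $\xi_{y_i}(x_i)$. When $\|y\|,\|x\|\le r$, both vectors have length at most $2r$. Thus $d=\frac\eta2\xi$ has length at most $r$, and $S(y)$ and $U_y(u)$ have length at most $5r\le2M$. Their coordinates are nonnegative, by monotonicity and~\eqref{eq:c1}. So both lie in $C$.

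We use $\ln(1+a)\ge a-a^2/2$ for $a\ge0$, together with $L\|\psi\|\le\frac12(\omega^2m+\|\psi\|^2)$ and the same bound for $\xi$. The left side of~\eqref{eq:gain} is then at least
\[
\frac\eta2\sum_{i=1}^m\Bigl[2\psi'(y_i)-\psi(y_i)^2+\tfrac12\bigl(2\xi_{y_i}'(x_i)-\xi_{y_i}(x_i)^2\bigr)\Bigr]-\tfrac34\eta\omega^2m-16\eta^2m .
\]
By~\eqref{eq:c2} and $\|y\|^2,\|x\|^2\le m$, we may take the constant
\[
\Gamma=\tfrac12\eta m\,(1.538-1.5\,\omega^2)-16\eta^2m .
\]
Lemma~\ref{lem:two} and~\eqref{eq:rhs} give $\omega^2\ge1.025-26\eta$. Since $L\rho/m=(1-\eta)\omega$ and $1.01^2<1.025$, the claim follows for all large $m$. \qed

\section{Proof of Theorem~\ref{thm:huber}}\label{app:huber}

We work with $\sigma=1$. For general $\sigma$, errors are multiplied by $\sigma$, and the left side of~\eqref{eq:crit} is divided by $\sigma$. We have $\nabla V=P$, the nearest-point projection onto $B_R$.

\emph{Error and total variation.} The density $g$ of $\|N\|$ satisfies $(\ln g)'(t)=(m-1)/t-\min\{t,R\}$. This is negative on $[\sqrt m,R]$, so $g(R)\le m^{-1/4}$. It is at most $-m^{1/4}$ for $t\ge R$. Hence
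\[
\PP[\|N\|>R]\le m^{-1/2},\qquad\E(\|N\|-R)_+\le m^{-3/4}\le1 ,
\]
and Lemma~\ref{lem:suff}(i) gives the error bound.

Let $K\ni0$ be a domain and $Y=Y_K$. Let $G$ be a standard Gaussian vector, and let $G_K$ be $G$ conditioned on $K$. We have $e^{-\|x\|^2/2}\le e^{-V(x)}$, with equality on $B_R$. So the total variation distance between $Y$ and $G_K$ is at most
\[
1-\frac{\int_Ke^{-\|x\|^2/2}\,dx}{\int_Ke^{-V(x)}\,dx}\le\PP[\|Y\|>R]\le m^{-1/2}.
\]

For privacy, fix $z\in K$ and put $p=P(z)$ and $w=\E P(Y)$. Then $\|p\|\le R$, and $p\in K$ because $0\in K$. We must bound $\|p-w\|$.

\emph{Part (i).} We have $\E\langle P(Y),Y\rangle\ge\E\|P(Y)\|^2\ge\|w\|^2$. Lemma~\ref{lem:contract} at the point $p$ gives $\|w\|^2-\langle w,p\rangle\le m\le R^2$. Hence $\|w-p/2\|^2\le\frac54R^2$, and so $\|w-p\|\le\frac{1+\sqrt5}2R$.

\emph{Part (ii).} Let $K$ be a box and $\mu=\E G_K$. By the total variation bound and Lemma~\ref{lem:suff}(i),
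\[
\|w-\mu\|\le2Rm^{-1/2}+\E(\|G\|-R)_+\le4+\frac{\E\bigl|\|G\|^2-m\bigr|}{2\sqrt m}\le5 .
\]
It remains to show $\|p-\mu\|\le\frac43R$.

Fix a coordinate $i$. After a reflection we may assume $\mu_i\ge0$. Let $[-u,v]$ be the $i$th side of $K$, and put $h=\phi/\Phi$. Then $\mu_i\le\E[G_i\mid G_i\ge-u]=h(u)$ and $p_i\ge-u$, so
\[
\mu_i^2-2p_i\mu_i\le k(u):=(u+h(u))^2-u^2 .
\]
From $h'=-h\,(u+h)$ we get $k'=2h\,(1-(u+h)^2)$. The function $u+h(u)$ is increasing and unbounded, since its derivative is the variance of $G_i$ given $G_i\ge-u$, and $h>0$. So $k$ is largest at the point $u_*$ where $u_*+h(u_*)=1$, and $k(u_*)=1-u_*^2$. Since $h(0.475)<0.523$, we have $u_*>0.475$, and so $k<\frac79$. Summing over the coordinates gives
\[
\|p-\mu\|^2\le R^2+\tfrac79m\le\tfrac{16}9R^2 .
\]
In both parts, Lemma~\ref{lem:suff}(ii) completes the proof. \qed

\end{document}
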